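# Resampling an Efficient In-Context Learner: The Ordinary Bootstrap Diverges and the Wild Bootstrap Has a Universal Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Liu and Guo (2026) report that the ordinary bootstrap overstates how much a tabular foundation model's predictions vary across contexts, that subsampling understates it, and that the wild bootstrap gets the scale about right. We show that predictive accuracy alone forces this pattern. We study regression with a growing finite set of feature values and an arbitrary prediction rule whose risk is within a factor $C$ of the best monotone linear smoother. If $C<2$, the ordinary bootstrap overestimates the variance by a diverging factor at every sufficiently smooth regression function. The threshold $2$ is sharp. Divergence also holds for the posterior mean under any prior containing Gaussian processes of a dense set of smoothness levels. If $C=1$ and tasks follow a power-law Gaussian process, the subsampling and jittered wild-bootstrap variances converge to explicit multiples of the true variance, the same for every rule. The wild-bootstrap multiple lies between $0.47$ and $1$. These limits give an interval that needs four additional evaluations of the rule and asymptotically covers exactly the nominal fraction of queries.

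## 1 Introduction

A tabular foundation model receives a labeled table, called the context, and returns an estimate of the conditional mean. A scientist who acts on this estimate needs to know how much it would change with a new context, and how far it is from the truth on average. Shi, Liu and Guo (2026) call these quantities *context variation* and *limited-context bias*.

Their procedure, TabCUQ, rests on an empirical comparison of resampling schemes. In one experiment, the ordinary bootstrap returns $1.64$ times the true variance and subsampling returns $0.45$ times it. The wild bootstrap does better, although its Wald intervals still undercover in large contexts. Their theory concerns a kernel smoother with a deterministic bandwidth and does not explain the comparison.

An explanation cannot rely on a formula for the estimator, because a pretrained network offers none. The property for which such a network is built is accuracy across many tasks without tuning. We ask what this property implies about resampling.

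### 1.1 Main results and contributions

Our first result is that **accurate adaptation and the ordinary bootstrap are incompatible**. If a rule's risk is always within a factor $C<2$ of the best monotone smoother, its bootstrap variance has a larger order than its true variance. At $C=2$, there is a rule for which the bootstrap is consistent (Theorem 1). Divergence also holds for Bayesian posterior means, which pretraining aims to reproduce, under a lower bound on prior mass alone (Theorem 2).

Our second result gives **exact limits shared by all rules with $C=1$** (Theorem 3). Let the optimal mean squared error have order $n^{-\gamma}$. The ratio of estimated to true variance then behaves as follows.

| Scheme | Limit of the ratio |
|---|---|
| Ordinary bootstrap (in mean) | $\infty$ |
| Subsampling a fraction $p$ | $p^{1-\gamma}$ |
| Jittered wild bootstrap | $\rho(\gamma)\in(0.47,1)$ |

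Here

$$
\rho(\gamma)=\frac{4}{3\sqrt3}\,\frac{\sin(\pi\gamma/3)}{\gamma}-\frac23\cos\frac{\pi(1+\gamma)}3. \tag{1}
$$

The wild bootstrap is the hardest case. Its contexts are built from the rule's own output, so the rule might recognize them and behave differently. We prove that any fixed amount of Gaussian jitter prevents this.

Finally, the limits identify the bias as well as the variance, which yields an asymptotically exact interval (Corollary 1).

### 1.2 Relation to existing work

The ordinary and wild bootstraps go back to Efron (1979) and Wu (1986). The closest precedent for our mechanism is Beran (1995), who showed that natural parametric bootstraps fail for Stein estimation in growing dimension. Steck and Jaakkola (2003) showed that bootstrap samples favor overly complex models. El Karoui and Purdom (2018) and Clarté et al. (2024) calculated resampling errors for particular high-dimensional regression estimators. Those works analyze specified procedures. Our conclusions follow from a risk bound and apply to every procedure that satisfies it.

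The risk bound is the sharp oracle inequality of adaptive estimation. Our example at $C=2$ modifies the blockwise estimators of Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001).

Müller et al. (2022) identify the target of pretraining with a posterior predictive distribution, and Nagler (2023) studies the bias and variance of such networks. Liu et al. (2026) show that repeated measurements can harm their predictions.

Our interval combines three known ideas: estimating a rate from several subsample sizes (Bertail, Politis and Romano, 1999), relating the bias–variance ratio to that rate (Armstrong and Kolesár, 2020), and measuring coverage across queries (Nychka, 1988). A factor $1/\gamma$ also appears in the predictive central limit theorem of Fortini et al. (2026), who set $\gamma=1$ in applications.

## 2 Context Variation for Efficient Prediction Rules

### 2.1 Contexts and prediction rules

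Features take values in $\{1,\dots,J\}$, and we call each value a cell. We take $J=\lfloor n^\kappa\rfloor$ for a fixed $\kappa\in(0,1)$. A context $D=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent rows with

$$
Y_i=\mu(X_i)+\varepsilon_i,
$$

where $X_i$ is uniform and $\varepsilon_i\sim N(0,1)$ is independent of $X_i$. A *prediction rule* is a measurable map from contexts to functions $\widehat\mu$, defined for each context size and each $J$.

Write $\langle f,g\rangle=J^{-1}\sum_xf(x)g(x)$, with norm $\|\cdot\|$, and write $|\cdot|$ for the Euclidean norm. We use the orthonormal cosine basis

$$
\psi_1=1,\qquad \psi_j(x)=\sqrt2\cos\{\pi(j-1)(x-\tfrac12)/J\}\quad(2\le j\le J).
$$

Let $[f]=(\sqrt n\langle f,\psi_j\rangle)_{j\le J}$, so that $|[f]|^2=n\|f\|^2$. Let $N_x$ be the number of rows in cell $x$, and let $\bar Y(x)$ be their mean outcome, set to zero in an empty cell. Put

$$
\theta=[\mu],\qquad y=[\bar Y],\qquad T(D)=[\widehat\mu].
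$$

Each $y_j$ estimates $\theta_j$ with variance close to one.

### 2.2 Efficiency

A monotone linear smoother estimates $\theta_j$ by $w_jy_j$ with nonincreasing weights. The risk of the best such smoother, chosen with knowledge of $\theta$, is

$$
R(\theta)=\min_{1\ge w_1\ge\dots\ge w_J\ge0}\ \sum_j\{(1-w_j)^2\theta_j^2+w_j^2\}.
$$

Let $\delta=1/\log n$. A *regular experiment* has fixed features, a regression function $\mu$, and independent centered errors, not necessarily Gaussian, such that for all $i,x,j$,

$$
|\mu(x)|\le\log n,\qquad \mathbb E\varepsilon_i^4\le\log^5n,\qquad |JN_x/n-1|\le\delta,\qquad |\operatorname{Var}(y_j)-1|\le\delta.
$$

**Assumption 1 ($C$-efficiency).** The rule takes values in $[-\log n,\log n]$ and, uniformly over regular experiments,

$$
\mathbb E|T(D)-\theta|^2\le\{C+o(1)\}R(\theta)+n^{o(1)}. \tag{2}
$$

No linearity, continuity or stability is assumed. Appendix E constructs a rule with $C=1$.

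### 2.3 Inferential targets and task distribution

We average context variation and squared bias over queries:

$$
V_n=\mathbb E\big\{\|\widehat\mu-\mathbb E(\widehat\mu\mid\mu)\|^2\,\big|\,\mu\big\},\qquad
b_n^2=\|\mathbb E(\widehat\mu\mid\mu)-\mu\|^2.
$$

Exact limits need a notion of a typical task. Under the distribution $\Pi_{a,\gamma}$, with $a>0$ and $0<\gamma<1$, the coefficients $\langle\mu,\psi_j\rangle$ are independent $N(0,a\,j^{-1/(1-\gamma)})$ variables. This is a Gaussian process of smoothness $\beta$, where $\gamma=2\beta/(2\beta+1)$. Define

$$
\lambda_j=an\,j^{-1/(1-\gamma)},\qquad s_j=\frac{\lambda_j}{1+\lambda_j},\qquad d=d_n=\sum_js_j.
$$

Whenever we use $\Pi_{a,\gamma}$ as the task distribution, we assume $\kappa>1-\gamma$. Then $d\asymp n^{1-\gamma}=o(J)$.

## 3 Method

### 3.1 Perturbation designs

Given $D$, draw $B\ge2$ independent resampled contexts and apply the rule to each. The query average of the sample variance of the predictions is

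$$
\widehat V=\frac1{B(B-1)}\sum_{b<b'}\|\widehat\mu_b-\widehat\mu_{b'}\|^2. \tag{3}
$$

The number $B$ may depend on $n$. We consider three schemes.

- **Ordinary bootstrap.** Draw $n$ rows with replacement, and call (3) $\widehat V_{\rm boot}$.
- **Subsampling.** Fix $p\in(0,1)$ and draw $m=\lfloor pn\rfloor$ rows without replacement. Following Shi, Liu and Guo, multiply (3) by $m/(n-m)$ to obtain $\widehat V_{\rm sub}(p)$.
- **Jittered wild bootstrap.** Let $e_i$ be the centered residuals of $\widehat\mu$. Keep the features, use the outcomes (4) below, and call (3) $\widehat V_{\rm wild}$.

The perturbed outcomes are

$$
Y_i^*=\widehat\mu(X_i)+\sqrt{1-\eta^2}\,v_ie_i+\eta Z_i, \tag{4}
$$

with independent random signs $v_i$ and standard normal variables $Z_i$. The constant $\eta\in(0,1]$ is fixed and may be arbitrarily small.

### 3.2 Standard error, bias, and confidence interval

Subsampling misses context variation by a power of the sampling fraction. Two fractions reveal that power, which also determines the bias.

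**Algorithm 1.** The inputs are a context, a prediction rule and a level $\alpha$.

1. Compute $Q_1=\widehat V_{\rm sub}(1/2)$ and $Q_2=\widehat V_{\rm sub}(1/4)$. Taking $B=2$ for each suffices.
2. Set $\widehat\gamma=1-\log_2(Q_1/Q_2)$ and $\widetilde V=Q_1^2/Q_2$.
3. Return $\widehat\mu(x)\pm z_{1-\alpha/2}(\widetilde V/\widehat\gamma)^{1/2}$, or the real line if this is undefined.

## 4 Theory

We begin with the ordinary bootstrap. All proofs are in the appendices.

**Theorem 1 (A sharp efficiency threshold).**

(a) *Let the rule be $C$-efficient with $C<2$. For every sequence of regression functions with $\max|\mu|\le\frac13\log n$ and $R(\theta)=o(J)$,*

$$
\mathbb E\widehat V_{\rm boot}\ge\left\{\frac{(2-C)^2}{16(e-1)}-o(1)\right\}\frac Jn,
\qquad\text{whereas}\qquad V_n=o(J/n).
$$

(b) *There is a $2$-efficient rule for which, under every $\Pi_{a,\gamma}$, both $\widehat V_{\rm boot}/V_n$ and $\mathbb E(\widehat V_{\rm boot}\mid\mu)/V_n$ tend to one in probability.*

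For bounded functions of Sobolev smoothness $\beta$, we have $R(\theta)=O(n^{1/(2\beta+1)})$. The ratio in (a) then grows polynomially whenever $\kappa>1/(2\beta+1)$.

The threshold has a simple explanation. The regression function of a bootstrap sample is $\bar Y$, whose high-frequency coefficients are as large as the resampling noise. Ignoring such a coefficient costs $1$, and shrinking its estimate by half costs $1/2$. A rule with $C<2$ must therefore fit the noise of the original context.

The next result replaces Assumption 1 with a condition on a pretraining prior.

**Theorem 2 (Bayesian prediction rules).** *Let $\widehat\mu$ be the posterior mean for the model of Section 2.1 under a prior $\Pi$, set to zero if some cell is empty. Suppose that, for each $\gamma'$ in a dense subset of $(0,1)$, we have $\Pi\ge\omega'\Pi_{a',\gamma'}$ for some $\omega',a'>0$ independent of $n$. Draw the task from one of these components, $\Pi_{a,\gamma}$, and let $\kappa>\max(1/2,1-\gamma)$. Then, for every $\epsilon>0$ and all large $n$,*

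$$
\mathbb E\widehat V_{\rm boot}\ge n^{\kappa-1-\epsilon},\qquad \mathbb EV_n=O(n^{-\gamma}+n^{-1/2}).
$$

The ratio again diverges polynomially. The rest of the prior is unrestricted, so adding other kinds of tasks to it cannot repair the bootstrap.

**Theorem 3 (Universal limits).** *Let the rule be $1$-efficient and let $\mu\sim\Pi_{a,\gamma}$. Then, in probability,*

$$
\frac{nV_n}{d}\to\gamma,\qquad \frac{nb_n^2}{d}\to1-\gamma,\qquad
\frac{\widehat V_{\rm sub}(p)}{V_n}\to p^{1-\gamma},\qquad
\frac{\widehat V_{\rm wild}}{V_n}\to\rho(\gamma).
$$

*The function $\rho$ in (1) increases from $4\pi/(9\sqrt3)-1/3\approx0.473$ to $1$.*

The wild bootstrap thus has the right order but is not consistent. Its center $\widehat\mu$ is smoother than $\mu$, and an efficient rule responds by smoothing more.

**Corollary 1 (Coverage).** *Under the conditions of Theorem 3, the fraction of queries $x$ at which Algorithm 1 covers $\mu(x)$ tends to $1-\alpha$ in probability. For the interval $\widehat\mu(x)\pm z_{1-\alpha/2}\widehat V_{\rm wild}^{1/2}$, this fraction tends to*

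$$
2\Phi\big(z_{1-\alpha/2}\sqrt{\gamma\rho(\gamma)}\big)-1<1-\alpha.
$$

The following table evaluates the limits.

| $\gamma$ | Subsampling ratio, $p=0.1$ | Wild-bootstrap ratio | Coverage of the 95% Wald interval |
|---|---|---|---|
| $1/2$ | 0.32 | 0.77 | 0.78 |
| $2/3$ | 0.46 | 0.86 | 0.86 |
| $4/5$ | 0.63 | 0.92 | 0.91 |

These values resemble the findings of Shi, Liu and Guo, although their experiments lie outside our model.

The results have limits of scope. They concern finitely many feature values, Gaussian outcome noise, and averages over queries. The wild-bootstrap limit is proved with jitter and without cross-fitting. We do not claim that a particular released network satisfies Assumption 1.

## Appendix A. Preliminaries

Below, $K$ denotes a constant and $L$ a power of $\log n$. Both may change between lines. For a random vector, $\operatorname{Var}$ is the trace of its covariance. Boldface denotes evaluation at the features: $\mathbf f=(f(X_i))_{i\le n}$. Put $S=\operatorname{diag}(s_j)$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Factors $1+o(1)$ between matrices refer to quadratic forms.

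**Negligible events.** By Chernoff and Gaussian tail bounds, the following hold outside an event whose probability is smaller than every power of $1/n$.

- Cell counts are within a factor $1\pm\delta^2$ of their means. This applies to the context, a bootstrap sample, a subsample, and the intersection of two subsamples. We call such designs *balanced*.
- The empirical variance $\widehat\sigma_x^2$ in each cell lies in $1\pm\delta^2$.
- All $|\varepsilon_i|$ and $|\mu(x)|$ are at most $\frac13\log n$.

The quantities below have polynomially bounded moments, so exceptional events of this size contribute $o(1)$ to expectations. We omit these contributions.

On the typical event, a context is a regular experiment given $\mu$ and its features. An ordinary bootstrap sample is a regular experiment given $D$ and the resampled features, with regression function $\bar Y$.

**Quadratic forms.** With no empty cell, $\xi:=y-\theta=A\varepsilon$, where $\Sigma=AA^\top$ has eigenvalues $n/(JN_x)$. On balanced designs, $\Sigma=(1+o(1))I$ and $|\mathbf f|^2=(1+o(1))|[f]|^2$.

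For symmetric $M$, independence gives $\operatorname{Var}(\varepsilon^\top M\varepsilon)\le2\max_i\mathbb E\varepsilon_i^4\,\|M\|_F^2$. Hence, in a regular experiment, every fixed vector $c$ and diagonal matrix $W$ satisfy

$$
\operatorname{Var}(|c+W\xi|^2)\le L\{|Wc|^2+\operatorname{tr}W^4\}. \tag{5}
$$

The same bound holds for the difference of two independent copies of $\xi$.

**Spectral sums.** Define

$$
\tilde\lambda_j=\frac{\lambda_j^2}{1+\lambda_j},\qquad
\tilde s_j=\frac{\tilde\lambda_j}{1+\tilde\lambda_j},\qquad \tilde d=\sum_j\tilde s_j\le d.
$$

With $t=1/\lambda_j$, we have $s_j=(1+t)^{-1}$ and $\tilde s_j=(1+t+t^2)^{-1}$. Comparing monotone sums with integrals against $t^{-\gamma}dt$ gives

$$
\sum s_j^2\sim\gamma d,\qquad \sum\log(1+\lambda_j)\sim\frac d{1-\gamma},\qquad
\sum\tilde s_j^2\sim\gamma\rho(\gamma)d,\qquad \frac{d_m}{d_n}\to p^{1-\gamma}. \tag{6}
$$

Indeed, the integrals of $(1+t)^{-1}$, $(1+t)^{-2}$ and $\log(1+1/t)$ equal $\pi/\sin\pi\gamma$ times $1$, $\gamma$ and $1/(1-\gamma)$, respectively. For the third relation, start from

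$$
\int_0^\infty\frac{t^{\sigma-1}\,dt}{1+2t\cos\phi+t^2}=\frac{\pi\sin\{(1-\sigma)\phi\}}{\sin\phi\,\sin\pi\sigma}\qquad(0<\sigma<2).
$$

Differentiate in $\phi$ and continue analytically to $\sigma=-\gamma$. This gives

$$
\int_0^\infty\frac{t^{-\gamma}\,dt}{(1+2t\cos\phi+t^2)^2}
=\frac\pi{\sin\pi\gamma}\cdot\frac{\sin\gamma\phi-\gamma\sin\phi\cos\{(1+\gamma)\phi\}}{2\sin^3\phi},
$$

and $\phi=\pi/3$ yields (1).

Thus $\rho(\gamma)$ is the mean of the decreasing function $\{(1+t)/(1+t+t^2)\}^2$ under the density proportional to $t^{-\gamma}(1+t)^{-2}$. These densities decrease in likelihood-ratio order as $\gamma$ grows, so $\rho$ increases. Its endpoint values follow from (1).

**Transport inequality.** We use the inequality of Talagrand (1996): for every probability measure $\nu$,

$$
W_2^2\{\nu,N(c,\Gamma)\}\le2\|\Gamma\|_{\rm op}\,\mathrm{KL}\{\nu\,\|\,N(c,\Gamma)\}. \tag{7}
$$

Here $W_2^2$ is the least mean squared distance over couplings.

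The next lemma is a version of the variance-drop inequality; see Madiman and Barron (2007).

**Lemma 1.** *Fix $\mu$, let $g$ be a square-integrable function of an ordinary bootstrap sample, and put $q=1-(1-1/n)^n$. Then*

$$
\mathbb E\operatorname{Var}(g\mid D)\ge(1-q)\operatorname{Var}(g)\ge\frac{1-q}{q}\operatorname{Var}\{\mathbb E(g\mid D)\}.
$$

*Proof.* Fix the resampled indices, and let $g_U$ be the Hoeffding component of $g$ for a nonempty set $U$ of original rows. It vanishes unless every row of $U$ is drawn, which has probability at most $q$.

The corresponding component $\bar g_U$ of $\mathbb E(g\mid D)$ is the average of $g_U$ over indices. By Cauchy–Schwarz, $\mathbb E|\bar g_U|^2\le q\,\mathbb E|g_U|^2$. Summing gives $\operatorname{Var}\{\mathbb E(g\mid D)\}\le q\operatorname{Var}(g)$. The law of total variance finishes the proof. ∎

## Appendix B. Proof of Theorem 1(a)

By (2), $nV_n\le\mathbb E|T(D)-\theta|^2=o(J)$.

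Let $w^\circ$ attain $R(\theta)$, and set $w_j=\max(w_j^\circ,1/2)$. These weights are monotone, and at most $4R(\theta)$ of them differ from $1/2$. Therefore

$$
\mathbb ER(y)\le R(\theta)+(1+o(1))\sum_j\{(1-w_j)^2+w_j^2\}=J/2+o(J).
$$

Apply (2) to a bootstrap sample $D^*$, whose true coefficient vector is $y$. We obtain

$$
\mathbb E|T(D^*)-y|^2\le CJ/2+o(J).
$$

On the other hand, $|T(D^*)-y|^2\ge|\xi|^2-2\langle T(D^*)-\theta,\xi\rangle$ in the Euclidean inner product, and $\mathbb E|\xi|^2=J+o(J)$. With $\bar T=\mathbb E\{T(D^*)\mid D\}$, it follows that

$$
\mathbb E\langle\bar T-\theta,\xi\rangle\ge(2-C)J/4-o(J).
$$

The vector $\xi$ is centered up to a negligible term. Cauchy–Schwarz therefore gives $\operatorname{Var}(\bar T)\ge(2-C)^2J/16-o(J)$.

Finally, $n\mathbb E\widehat V_{\rm boot}=\mathbb E\operatorname{Var}\{T(D^*)\mid D\}$ and $(1-q)/q\to1/(e-1)$. Lemma 1 gives the claim. ∎

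## Appendix C. Proof of Theorem 2

Choose a component $\Pi_{a',\gamma'}$ with $1-\kappa<\gamma'<\min(\gamma,1/2)$. Denote its spectral quantities by $\Lambda'$, $\lambda'_j$ and $d'$.

For any context without empty cells, put $z=y-\theta$. The log-likelihood ratio of a coefficient vector $\vartheta$ against $\theta$ is the concave function

$$
\ell(\vartheta)=z^\top\Sigma^{-1}(\vartheta-\theta)-\tfrac12(\vartheta-\theta)^\top\Sigma^{-1}(\vartheta-\theta).
$$

The quantity $\log\int e^\ell d\Pi$ equals the posterior mean of $\ell$ minus a Kullback–Leibler divergence. It is therefore at most $\ell(T)$. Restricting the integral to the chosen component gives

$$
\ell(T)\ge\log\omega'-\tfrac12\log\det(I+\Sigma^{-1}\Lambda')+\tfrac12z^\top\Sigma^{-1}z-\tfrac12y^\top(\Sigma+\Lambda')^{-1}y. \tag{8}
$$

In particular, $T$ has polynomially bounded moments, as Appendix A requires.

**Bootstrap variance.** Apply (8) to $D^*$. Condition on $\mu$ and on the original and resampled features, and suppose both designs are balanced. The bootstrap cell means are then independent and unbiased, with variances $1/N_x+(1-1/N_x)/N_x^*$. Thus $z$ is centered with covariance $(2+o(1))\Sigma$.

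Since $\gamma'<\gamma$, we have $\sum_j\lambda_j/(1+\lambda'_j)=o(d')$. Averaging (8) and using (6) gives

$$
\mathbb E\{z^\top\Sigma^{-1}(T-\theta)\}\ge d'-\frac{d'}{2(1-\gamma')}-o(d').
$$

This is at least a positive multiple of $d'$, because $\gamma'<1/2$.

Given $\mu$, the vector $\Sigma^{-1}z$, restricted to balanced designs, is centered with second moment at most $3J$. Cauchy–Schwarz and Lemma 1 now give $n\mathbb E\widehat V_{\rm boot}\ge d'^2/(KJ)$. Taking $\gamma'$ close to $1-\kappa$ proves the first claim.

**True variance.** Fix a balanced design. Let $f$ be a posterior draw given $D$, and put $\varepsilon'=Y-\mathbf f$. If the task were drawn from $\Pi$, then $\varepsilon'$ would be standard normal and independent of $f$. Under $\Pi_{a,\gamma}$, the law of $(Y,f)$ is bounded by a constant multiple of that law.

Let $P$ project onto the span of $\boldsymbol\psi_1,\dots,\boldsymbol\psi_{\lceil d\rceil}$, and let $Q=I-P$. Put $\zeta=(Q\mathbf f)^\top\varepsilon'/|Q\mathbf f|$, with $0/0=0$. The domination gives

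$$
\mathbb E\zeta^2\le K,\qquad \mathbb E|P\varepsilon'|^2\le Kd,\qquad
\mathbb E\big||Q\varepsilon'|^2-\operatorname{tr}Q\big|\le K\sqrt n.
$$

Also $\mathbb E|Q\boldsymbol\mu|^2=O(d)$, so $\mathbb E|QY|^2=\operatorname{tr}Q+O(d)$. Since

$$
|QY|^2\ge\tfrac12|Q\mathbf f|^2-2\zeta^2+|Q\varepsilon'|^2,
$$

we obtain $\mathbb E|Q\mathbf f|^2=O(d+\sqrt n)$. Together with $P(\mathbf f-\boldsymbol\mu)=P(\varepsilon-\varepsilon')$, this yields $\mathbb E|\mathbf f-\boldsymbol\mu|^2=O(d+\sqrt n)$. Jensen's inequality gives $n\mathbb EV_n\le\mathbb E|T-\theta|^2=O(d+\sqrt n)$. ∎

## Appendix D. Proofs of Theorem 3 and Corollary 1

### D.1 Original contexts and subsamples

Fix a balanced design. The weights $s_j$ give $\mathbb ER(\theta)\le\sum\{(1-s_j)^2\lambda_j+s_j^2\}=d$. Hence both $T(D)$ and $Sy$ have Bayes risk at most $d+o(d)$.

The posterior covariance $(\Lambda^{-1}+\Sigma^{-1})^{-1}$ has trace $d+o(d)$. Excess Bayes risk equals mean squared distance from the posterior mean, so

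$$
\mathbb E|T(D)-Sy|^2=o(d), \tag{9}
$$

uniformly over balanced designs. It follows that

$$
nV_n=\sum s_j^2+o_P(d),\qquad nb_n^2=|(I-S)\theta|^2+o_P(d)=\sum s_j(1-s_j)+o_P(d).
$$

By (6), these are the first two limits.

A subsample is marginally a context of size $m$, so (9) applies to it. Take two subsamples, with cell counts $N_{1x},N_{2x}$ and overlap counts $N_{12x}$. Given the features and both index sets, the difference of their coefficient vectors is centered Gaussian. Its covariance has eigenvalues

$$
\frac mJ\left(\frac1{N_{1x}}+\frac1{N_{2x}}-\frac{2N_{12x}}{N_{1x}N_{2x}}\right)=2(1-p)+o(1).
$$

Therefore $m\|\widehat\mu_1-\widehat\mu_2\|^2/(2d_m)\to(1-p)\gamma$ in $L^1$. Averaging over pairs preserves $L^1$ convergence, so $n\widehat V_{\rm sub}(p)/d_m\to\gamma$. The third limit follows from (6).

### D.2 Random signs erase low-rank structure

Residuals differ from fresh noise along the directions used in fitting. The next lemma shows that random signs hide this difference. The symbol $\odot$ denotes the entrywise product.

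**Lemma 2.** *Let $0\le r<1$. Let $P$ be an orthogonal projection of rank $k$ in $\mathbb R^n$ with $P_{ii}\le h\le(1-r^4)/4$, and let $b$ lie in its range. For independent standard normal vectors $g,Z$ and random signs $v$, put*

$$
U=r\,v\odot\{b+(I-P)g\}+\sqrt{1-r^2}\,Z.
$$

*Then*

$$
\mathrm{KL}\{\mathcal L(U)\,\|\,N(0,I)\}\le\frac{hk}{1-r^4}+\sum_ib_i^4.
$$

*Proof.* Write $P=OO^\top$ with $O^\top O=I_k$, and put $u=O^\top b$. Given $v$, the law of $U$ is that of a standard normal vector $G$ conditioned on $H_v=u$, where

$$
H_v=rO^\top(v\odot G)+\sqrt{1-r^2}\,Z'
$$

and $Z'$ is independent standard normal noise. Let $f_v$ be the density of this law with respect to $N(0,I)$.

Use independent noises in $H_v$ and $H_{v'}$. By Bayes' formula, $\mathbb E f_v(G)f_{v'}(G)$ is their joint density at $(u,u)$ divided by the product of their marginal densities. Their cross-covariance is the symmetric matrix $F=r^2O^\top\operatorname{diag}(w)O$, where $w=v\odot v'$. Since $\|F\|_{\rm op}\le r^2$,

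$$
\mathbb Ef_vf_{v'}=\frac{\exp\{u^\top F(I+F)^{-1}u\}}{\det(I-F^2)^{1/2}}
\le\exp\Big\{\frac t2\,w^\top Mw+r^2\sum_iw_ib_i^2\Big\},
$$

where $t=(1-r^4)^{-1}$ and $M=P\odot P$.

The matrix $M$ is positive semidefinite and has row sums $P_{ii}$. Thus $\|M\|_{\rm op}\le h$ and $\operatorname{tr}M\le hk$. For random signs $w$ and an independent standard normal vector $g'$,

$$
\mathbb Ee^{tw^\top Mw}=\mathbb Ee^{\sqrt{2t}\,g'^\top M^{1/2}w}\le\mathbb Ee^{tg'^\top Mg'}=\det(I-2tM)^{-1/2}\le e^{2thk}.
$$

Also $\mathbb E\exp(2r^2\sum w_ib_i^2)\le\exp(2\sum b_i^4)$. Average over $v,v'$ and apply Cauchy–Schwarz. This gives $\log(1+\chi^2)\le thk+\sum b_i^4$, where $\chi^2$ is the chi-square divergence of $\mathcal L(U)$ from $N(0,I)$. Finally, $\mathrm{KL}\le\log(1+\chi^2)$. ∎

### D.3 The wild bootstrap

Fix a balanced design. All bounds are uniform over such designs.

**Step 1: reduce the fit to a low-dimensional Gaussian vector.** Let $k=\lceil d\log n\rceil$. Define $\theta'_j=s_jy_j\mathbf 1\{j\le k\}$, and let $[\mu']=\theta'$. Let $\mu_k$ keep the first $k$ coefficients of $\mu$. Since $\sum_{j>k}\lambda_j=o(d)$, (9) gives

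$$
\mathbb E|T(D)-\theta'|^2+\mathbb E|[\mu-\mu_k]|^2=o(d). \tag{10}
$$

Let $P$ project onto the span of $\boldsymbol\psi_1,\dots,\boldsymbol\psi_k$ and the first $k$ rows of $A$. Its rank is at most $2k$. These vectors are constant within cells, so $P_{ii}\le1/N_{X_i}\le2J/n$.

Put $\mathcal H=\sigma(\mu,P\varepsilon)$, and define

$$
b=P\varepsilon+\boldsymbol\mu_k-\boldsymbol\mu',\qquad e'=b+(I-P)\varepsilon.
$$

Both $\theta'$ and $b$ are $\mathcal H$-measurable, while $(I-P)\varepsilon$ is independent of $\mathcal H$. The vector $b$ is centered Gaussian and lies in the range of $P$. Its covariance is at most $KP$, because $(1-s_j)^2\lambda_j\le1$ and $s_j\le1$. Hence

$$
\mathbb E\sum_ib_i^4\le K\sum_iP_{ii}^2\le KkJ/n=o(d).
$$

By (10), the uncentered residuals are within $o(d)$ of $e'$ in mean square. Centering is a contraction, and it changes $e'$ by $O(1)$ in mean square because $e'$ has bounded covariance. Thus $\mathbb E|e-e'|^2=o(d)$.

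**Step 2: compare with fresh Gaussian noise.** Write $Z=(Z_1+Z_2)/\sqrt2$ with independent standard normal vectors. Put $\tau^2=1-\eta^2/2$, and define $U$ by

$$
\tau U=\sqrt{1-\eta^2}\,v\odot e'+\eta Z_1/\sqrt2.
$$

Apply Lemma 2 given $\mathcal H$, with $r=\sqrt{1-\eta^2}/\tau<1$. The resulting bound has expectation $o(d)$. By (7), we can enlarge the probability space to carry a standard normal vector $G$, independent of $\mathcal H$, with $\mathbb E|U-G|^2=o(d)$. We make this construction independently of $Z_2$.

Set

$$
Y^\circ=\boldsymbol\mu'+\tau G+\eta Z_2/\sqrt2.
$$

The difference $\Delta=Y^*-Y^\circ$ satisfies $\mathbb E|\Delta|^2=o(d)$, and $Z_2$ is independent of $(\theta',G,\Delta)$. Given these three variables, $Y^*$ and $Y^\circ$ are Gaussian with covariance $\eta^2I/2$, and their means differ by $\Delta$. Data processing gives

$$
\mathrm{KL}\{\mathcal L(\theta',Y^*)\,\|\,\mathcal L(\theta',Y^\circ)\}\le\mathbb E|\Delta|^2/\eta^2=o(d). \tag{11}
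$$

This use of added noise to turn a coupling into an entropy bound is standard; see Polyanskiy and Wu (2016).

**Step 3: no rule can recover its own fit too well.** The vector $Y^\circ$ equals $\boldsymbol\mu'$ plus independent standard normal noise. On its first $k$ coordinates, $\theta'$ is Gaussian with covariance $(1+o(1))\operatorname{diag}(\tilde\lambda_j)$. Hence its conditional law given $Y^\circ$ is $N\{c(Y^\circ),\Gamma\}$, for a linear map $c$ and $\Gamma=(1+o(1))\operatorname{diag}(\tilde s_j)_{j\le k}$.

Apply the chain rule to (11), and then apply (7) given $Y^*$. We obtain a vector $\chi\sim N(0,\Gamma)$, independent of $Y^*$, such that

$$
\mathbb E|\theta'-c(Y^*)-\chi|^2=o(d).
$$

Let $t(Y^*)$ be any estimator, and let $u=u(Y^*)$ be a unit vector along $t(Y^*)-c(Y^*)$. Then

$$
|t(Y^*)-c(Y^*)-\chi|^2\ge|\chi|^2-(u^\top\chi)^2=\tilde d-o_P(d).
$$

With (10), this shows that for every sequence of estimators and all events $\mathcal G$ with $\mathbb P(\mathcal G)\to1$,

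$$
\mathbb E\{\mathbf 1_{\mathcal G}|t(Y^*)-T(D)|^2\}\ge\tilde d-o(d). \tag{12}
$$

**Step 4: efficiency determines the prediction.** Let $\mathcal G$ be the typical event intersected with $\{\|\bar Y-\widehat\mu\|^2\le\delta^2\}$. Its probability tends to one, since $\mathbb E\|\bar Y-\widehat\mu\|^2=O(J/n)$.

The mean of $e_i^2$ in cell $x$ is $\widehat\sigma_x^2+\{\bar Y(x)-\widehat\mu(x)-\bar r\}^2$, where $\bar r$ is the mean uncentered residual. Since $\psi_j^2\le2$, it follows that $\operatorname{Var}(y_j^*\mid D)=1+O(\delta^2)$ on $\mathcal G$. Also $|e_i|\le4\log n$ there. So on $\mathcal G$, (4) is conditionally a regular experiment with true coefficient vector $T(D)$.

By (9),

$$
\mathbb E\sum_j\{(1-\tilde s_j)^2T_j(D)^2+\tilde s_j^2\}
=\sum_j\{(1-\tilde s_j)^2\tilde\lambda_j+\tilde s_j^2\}+o(d)=\tilde d+o(d).
$$

Put $\tilde S=\operatorname{diag}(\tilde s_j)$. The weights $\tilde s_j$ are monotone. By this display and (2), both $T(D^*)$ and $\tilde Sy^*$ estimate $T(D)$ on $\mathcal G$ with mean squared error at most $\tilde d+o(d)$. Their midpoint obeys (12). The parallelogram identity therefore gives

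$$
\mathbb E\{\mathbf 1_{\mathcal G}|T(D^*)-\tilde Sy^*|^2\}=o(d).
$$

For two perturbations, $\frac12|\tilde S(y_1^*-y_2^*)|^2$ has conditional mean $(1+o(1))\sum\tilde s_j^2$ on $\mathcal G$. Its conditional variance is at most $Ld$ by (5). Hence

$$
\mathbb E\Big\{\mathbf 1_{\mathcal G}\Big|n\widehat V_{\rm wild}-\sum_j\tilde s_j^2\Big|\Big\}=o(d).
$$

The last limit in Theorem 3 follows from (6). ∎

### D.4 Proof of Corollary 1

Let $x,x'$ be independent uniform queries, and write $\psi(x)=(\psi_j(x))_j$. By (9),

$$
\sqrt n(\widehat\mu-\mu)(x)=\psi(x)^\top(Sy-\theta)+o_P(\sqrt d).
$$

Given a balanced design, $Sy-\theta$ is centered Gaussian with covariance $\Gamma_0=(1+o(1))S$. Summation by parts gives

$$
\Big|\sum_js_j\{\psi_j(x)^2-1\}\Big|\le\frac K{\sin\{\pi(x-1/2)/J\}}=O_P(1).
$$

The cross-covariance $\psi(x)^\top\Gamma_0\psi(x')$ has mean square $\|\Gamma_0\|_F^2=O(d)$. Thus the errors at $x$ and $x'$, multiplied by $\sqrt{n/d}$, converge jointly to independent standard normal variables. A second-moment calculation shows that their empirical distribution over queries converges in probability to $N(0,1)$.

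Theorem 3 gives $\widehat\gamma\to\gamma$, $n\widetilde V/d\to\gamma$ and $n\widehat V_{\rm wild}/d\to\gamma\rho(\gamma)$ in probability. Both claims follow. ∎

## Appendix E. Proof of Theorem 1(b)

**Construction.** Partition $\{1,\dots,J\}$ into consecutive blocks. A block starting at $j$ has $\lceil\delta j\rceil$ elements, except possibly the last. There are at most $L$ blocks.

For a block $I$, let $E_I=|y_I|^2/|I|$, where $|I|$ is its size. Put $h(t)=t_+/(1+t_+)$, and define

$$
T_I^{(f)}=h(E_I-f-3\delta)\,y_I,\qquad f\in\{1,2\}.
$$

The rule uses $T^{(2)}$ if the mean of $y_j^2$ over $j>J/2$ exceeds $3/2$, and uses $T^{(1)}$ otherwise. It then clips the resulting function to $[-\log n,\log n]$.

For $E\ge0$ and $c\le3$, we have $1+(E-c)_+\ge(1+E)/4$. Consequently, for all $E,E_0\ge0$,

$$
E\{h(E-c)-h(E_0-c)\}^2\le K\frac{(E-E_0)^2}{(1+E_0)^2}. \tag{13}
$$

Taking $E_0=E+1$ shows that $|T^{(1)}-T^{(2)}|^2\le KJ$ always.

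**Efficiency.** Consider a regular experiment, and put $t_I=|\theta_I|^2/|I|$. By (5), $\operatorname{Var}(E_I)\le L(1+t_I)/|I|$. Using (13) with $E_0=\mathbb EE_I$ gives

$$
\mathbb E|T^{(f)}-W^{(f)}y|^2\le L.
$$

Here $W^{(f)}$ is deterministic and diagonal. Its weight on $I$ is $h(u)$, where $u=(t_I+1-f-c_I)_+$ for some $c_I\in[2\delta,4\delta]$.

The risk of $W^{(f)}y$ per coordinate of $I$ is at most

$$
(1+\delta)\frac{t_I+u^2}{(1+u)^2}\le\{f+O(\delta)\}\,h(t_I).
$$

For $f=1$, this uses $u\le t_I\le u+4\delta$. For $f=2$, the fraction is at most $(1+4\delta)\min(t_I,1)$, and $\min(t,1)\le2h(t)$.

Next, $h(t)=\min_w\{(1-w)^2t+w^2\}$. Replace any monotone weights by their maximum on each block. This reduces the bias and enlarges each level set $\{j:w_j^2>t\}$ by a factor of at most $1+\delta$. Hence

$$
\sum_I|I|h(t_I)\le(1+\delta)R(\theta).
$$

Clipping cannot increase the loss. Thus the clipped version of $T^{(1)}$ is $1$-efficient, as claimed in Section 2.2.

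By (5), each loss $|W^{(f)}y-\theta|^2$ has variance at most $L$ times its mean. The larger of the two losses therefore has expectation at most $\{2+o(1)\}R(\theta)+L$. The rule is $2$-efficient, however the branch is chosen.

**Bootstrap consistency.** Draw $\mu\sim\Pi_{a,\gamma}$. Let $y^{(1)}$ and $y^{(2)}$ be the coefficient vectors of $D^{(1)}=D$ and of a bootstrap sample $D^{(2)}$. Let $\bar\lambda_I$ be the mean of $\lambda_j$ over $I$.

The variable $t_I$ has mean $\bar\lambda_I$ and variance at most $K\bar\lambda_I^2/|I|$. Apply (5) to the original noise and, for $f=2$, also to the resampling noise. The statistic $E_I$ computed from $y^{(f)}$ then satisfies

$$
\mathbb E(E_I-E_{0,I})^2\le L(1+\bar\lambda_I)^2/|I|
$$

for a random $E_{0,I}$ with $|E_{0,I}-\bar\lambda_I-f|\le2\delta$.

The same bound holds for the set $\{j>J/2\}$, on which $\lambda_j\to0$. So the rule selects branch $f$ on $D^{(f)}$ except with probability $L/J$. A wrong selection contributes at most $L$ in mean square.

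For $j\in I$, we have $\lambda_j/\bar\lambda_I=1+O(\delta)$, and therefore

$$
|h(E_{0,I}-f-3\delta)-s_j|\le K\frac{\min(\delta,\lambda_j)}{1+\lambda_j}.
$$

Combining these bounds with (13) gives, before clipping,

$$
\mathbb E|T(D^{(f)})-Sy^{(f)}|^2\le L+K\sum_j\min(\delta,\lambda_j)^2=o(d). \tag{14}
$$

Outside a negligible event, no row is resampled more than $\log n$ times. Given the features and indices, the function with coefficients $Sy^{(f)}$ is then centered Gaussian with bounded pointwise variance. It leaves $[-\log n,\log n]$ only on a negligible event, so clipping preserves (14).

Apply (14) and (5) to two independent contexts, and then to two bootstrap samples. Both $nV_n/d$ and $n\widehat V_{\rm boot}/d$ converge to $\gamma$ in $L^1$. This proves both assertions. ∎
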